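# A Short Convergence Proof for Communication and Storage Efficient Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the federated split learning method CSE-FSL of Mu and Shen, clients train the lower layers of a network against an auxiliary loss, while a single server-side model is updated sequentially on their outputs. The main theoretical result for this method is a pair of non-convex convergence bounds, one for each side, originally obtained by two separate calculations. We derive both from one elementary lemma whose proof consists of three inequalities. The learning rates are unchanged, every coefficient in the bounds is smaller, and the local datasets need not be identically distributed. We also make explicit a gradient bound that the original server-side proof uses, and show that the server-side result is false without it.

## I. Introduction

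Federated learning (FL) [1] trains a model on data that remain with the clients. Split learning [2] moves most of the layers to a server, and federated split learning (FSL) [3] combines the two. In CSE-FSL [4], [5], each client takes $h$ stochastic gradient descent (SGD) steps per round on a local auxiliary loss. It then uploads one mini-batch of cut-layer outputs, called smashed data. The server takes one step for each of the $n$ uploads.

Mu and Shen [4, Propositions 1 and 2] bound the average squared gradient norm over $T$ rounds. The client-side bound is $\mathcal O(1/\sqrt T)$. The server-side bound has an additional term for the changing distribution of the smashed data. On both sides, the difficulty is that the iterates drift within a round, so gradients are evaluated away from the point where the round began. The original proofs aim to cancel this drift. They expand an inner product into three squared norms, bound one of them by a nested sum of earlier gradients, and absorb that sum into another. Together they take about thirty numbered displays.

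We observe that no cancellation is needed. The assumed bound on the sample gradients also bounds the full gradient. By the Cauchy–Schwarz inequality, the drift then costs no more than the second-order term that smoothness already introduces. Our contributions are the following.

- We treat both sides at once. The clients run $n$ chains of $h$ steps, the server runs one chain of $n$ steps, and a single lemma covers any number of chains of any length.
- We prove the lemma using smoothness, the triangle inequality and the Cauchy–Schwarz inequality. It yields both propositions of [4] with smaller constants.
- We specify where the server-side gradient bound must hold, and give a counterexample to the narrower reading.

Section II reviews earlier work and Section III fixes the model. Section IV states the results and compares them with those of [4], and Section V concludes. Complete proofs are in the appendices.

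## II. Related Works

**Incremental gradient methods.** The ingredients of our proof are classical. Bertsekas and Tsitsiklis [6] analyze a pass over the components of a sum as one gradient step with an error proportional to the step size. Nedić and Bertsekas [7], in the convex setting, bound the displacement within a pass by adding up the step lengths. We use both ideas.

**Federated learning.** Stich [8] and Yu, Yang and Zhu [9] control the drift of local SGD by a second-moment bound. The non-convex analysis in [9] also expands an inner product into three squared norms. It measures stationarity over all local steps, whereas [4] measures it at the starts of rounds. Vlaski, Rizk and Sayed [10] view a round of federated averaging as a perturbed gradient step.

**Federated split learning.** Belilovsky, Eickenberg and Oyallon [11] analyze a module whose input distribution changes over time, and charge its $L^1$ distance from a limiting distribution as an additive error. Theirs is the closest earlier argument: for one chain of one step, our inequality (12) is essentially their descent lemma. Han et al. [12] bring local losses to FSL, with one server-side model per client. Later analyses treat aligned auxiliary models [13] and zeroth-order clients [14]. For split learning with gradient feedback, Liang et al. [15] apply a common drift estimate to the clients and the shared server. These later works concern other algorithms, and we know of no proof of the two CSE-FSL bounds besides the one in [4].

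## III. Federated Split Learning Model

### A. Client-Side and Server-Side Objectives

Client $i\in[n]$ holds a finite dataset $D_i$, and $D=\bigcup_i D_i$. Let $w=(x_c,a_c)$ collect the client-side model and the auxiliary network, which are trained jointly. (The notation of [4] suppresses $a_c$.) The client-side objective is

$$
F_c=\frac1n\sum_{i=1}^n F_{c,i},\qquad F_{c,i}(w)=\frac1{|D_i|}\sum_{z\in D_i}l_c(w;z),
$$

with minimizer $w^*=(x_c^*,a_c^*)$.

Write $g_{x_c}(z)$ for the smashed data of a sample $z$, together with its label. The server-side objective is defined through the optimal client-side model:

$$
F_s=\frac1n\sum_{i=1}^n F_{s,i},\qquad F_{s,i}(x_s)=\frac1{|D_i|}\sum_{z\in D_i}l_s\big(x_s;g_{x_c^*}(z)\big).
$$

Let $x_s^*$ be a minimizer of $F_s$.

### B. CSE-FSL

As in the analysis of [4], all clients participate and aggregation takes place in every round. The initial models $w^1$ and $x_s^1$ are fixed. Round $t\in[T]$ has two steps.

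**Step 1: local training and aggregation.** For $i\in[n]$ and $0\le m<h$,

$$
w_i^{t,0}=w^t,\qquad w_i^{t,m+1}=w_i^{t,m}-\eta_c v_{c,i}^{t,m},\qquad w^{t+1}=\frac1n\sum_{i=1}^n w_i^{t,h}. \tag{1}
$$

Here $v_{c,i}^{t,m}$ is the average of $\nabla l_c(w_i^{t,m};z)$ over a mini-batch from $D_i$. We write $x_{c,i}^{t,h}$ for the first component of $w_i^{t,h}$.

**Step 2: sequential server update.** With the uploads taken in the order $i=1,\dots,n$,

$$
x_{s,0}^t=x_s^t,\qquad x_{s,i}^t=x_{s,i-1}^t-\eta_s v_{s,i}^t,\qquad x_s^{t+1}=x_{s,n}^t. \tag{2}
$$

Here $v_{s,i}^t$ is the average of $\nabla l_s\big(x_{s,i-1}^t;g_{x_{c,i}^{t,h}}(z)\big)$ over a mini-batch from $D_i$.

Each mini-batch is a fresh uniform draw, which gives the unbiasedness used in both proofs of [4]. We need only two consequences. If $v$ is a mini-batch average of vectors $\phi(z)$, $z\in D_i$, that are determined by the past, then

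$$
\mathbb E[v\mid\text{past}]=\frac1{|D_i|}\sum_{z\in D_i}\phi(z),\qquad 
\mathbb E\|v\|^2\le\frac1{|D_i|}\sum_{z\in D_i}\mathbb E\|\phi(z)\|^2. \tag{3}
$$

The second relation is Jensen's inequality.

## IV. Performance Analysis

### A. Convergence Analysis

For $z$ uniform on $D_i$, let $P_{c,i}^t$ and $P_{c,i}^*$ be the distributions of $g_{x_{c,i}^{t,h}}(z)$ and $g_{x_c^*}(z)$. Their $L^1$ distance is

$$
d_{c,i}^t=\sum_\zeta\big|P_{c,i}^t(\zeta)-P_{c,i}^*(\zeta)\big|.
$$

The server-side analysis of [4] treats these distributions as given, and $d_{c,i}^t$ appears outside all expectations. We do the same. Thus all server-side expectations, including the one in Assumption 2, are over the uploaded mini-batches with the client trajectories held fixed. This is legitimate because (1) does not involve the server-side model.

**Assumption 1.** For each $z\in D$, the functions $l_c(\,\cdot\,;z)$ and $l_s(\,\cdot\,;g_{x_c^*}(z))$ are $L$-smooth, that is, they have $L$-Lipschitz gradients.

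**Assumption 2.** For all $t\in[T]$, $i\in[n]$, $0\le m<h$ and $z\in D$,

$$
\mathbb E\|\nabla l_c(w_i^{t,m};z)\|^2\le G_1^2,
$$

$$
\mathbb E\|\nabla l_s(x_{s,i-1}^t;g_x(z))\|^2\le G_2^2\quad\text{for }x\in\{x_{c,i}^{t,h},\,x_c^*\}.
$$

The case $x=x_c^*$ is not displayed in [4, Assumption 2], but steps (a) and (b) of the estimate of $(\mathrm B_4)$ in [4, Appendix B] use it. Section IV-B shows that it cannot be omitted. The third assumption of [4], $\sum_i d_{c,i}^t<\infty$, holds automatically because $d_{c,i}^t\le2$.

Put $\Delta_c=F_c(w^1)-F_c(w^*)$ and $\Delta_s=F_s(x_s^1)-F_s(x_s^*)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\eta_c=1/(Lh\sqrt T)$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_c(w^t)\|^2\le\frac{L\Delta_c+G_1^2}{\sqrt T}. \tag{4}
$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\eta_s=1/(Ln\sqrt T)$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_s(x_s^t)\|^2\le\frac{L\Delta_s+G_2^2}{\sqrt T}+\frac{G_2^2}{nT}\sum_{t=1}^T\sum_{i=1}^n d_{c,i}^t. \tag{5}
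$$

Each proposition uses only the assumptions for its own side. Inequality (4) also bounds the gradient with respect to $x_c$ alone, since that is a subvector of $\nabla F_c$.

### B. Comparison with the Original Analysis

**Constants.** For the same quantities and learning rates, the upper bounds of [4] are

$$
\frac{4h}{2h-1}\cdot\frac{L\Delta_c}{\sqrt T}+\frac{2h}{2h-1}\cdot\frac{G_1^2}{\sqrt T} \tag{6}
$$

and

$$
\frac{4n}{2n-1}\cdot\frac{L\Delta_s}{\sqrt T}+\frac{2n}{2n-1}\cdot\frac{G_2^2}{\sqrt T}+\frac{4n}{2n-1}\cdot\frac{G_2^2}{nT}\sum_{t=1}^T\sum_{i=1}^n d_{c,i}^t. \tag{7}
$$

In (7) we have corrected the misprint $F_c(x_s^*)$ to $F_s(x_s^*)$. Every leading fraction exceeds $1$, so (4) and (5) imply the original bounds for all $h,n,T\ge1$. The initial-gap terms and the distribution term improve by a factor greater than $2$. We do not use the hypothesis of [4] that the local datasets are identically distributed.

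**Steps that are avoided.** The cancellation in [4] relies on two steps that do not hold in general. The client-side proof replaces the squared norm of a sum over clients by the sum of the squared norms, dropping the cross terms. Both proofs also express the displacement within a round through exact gradients, although the iterates move by mini-batch gradients. Neither step has a counterpart in our proof.

**The gradient bound at $x_c^*$.** Take $n=h=1$, a single sample and scalar parameters, with

$$
l_c(w;z)=1+\cos x_c,\qquad g_{x_c}(z)=x_c,\qquad l_s(x_s;\zeta)=\tfrac12(x_s-\zeta)^2 .
$$

Let $x_c^1=x_s^1=0$ and $x_c^*=\pi$. Then $L=1$, and every gradient computed by the algorithm is zero, so neither model moves. Without the case $x=x_c^*$, Assumption 2 would allow $G_2=1$. However, $\|\nabla F_s(x_s^t)\|^2=\pi^2$ and $d_{c,1}^t=2$ for all $t$, while (7) tends to $8<\pi^2$ as $T\to\infty$. The server-side bound of [4] is therefore false if that case is dropped.

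## V. Conclusions

Both convergence guarantees of CSE-FSL follow from one estimate: the mean direction of a round differs from the true gradient by at most the drift plus the sampling bias. Bounding this difference directly shortens the proof and improves the constants. The sampling bias is zero at the clients and at most $G_2d_{c,i}^t$ at the server, which accounts for the extra term in the server-side bound.

## Appendix A: A Lemma for Both Sides

For a random vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and $|\mathbb E\langle X,Y\rangle|\le\|X\|_{\mathbb E}\|Y\|_{\mathbb E}$. A bar denotes the average over all pairs $(j,k)$ with $1\le j\le M$ and $0\le k<K$.

**Lemma 1.** *Let $F\ge F^*$ be the average of $MK$ functions $f_{j,k}$, each $L$-smooth, and let $\eta=1/(LK\sqrt T)$. Starting from a fixed $x^1$, let*

$$
y_{j,0}^t=x^t,\qquad y_{j,k+1}^t=y_{j,k}^t-\eta v_{j,k}^t,\qquad x^{t+1}=\frac1M\sum_{j=1}^M y_{j,K}^t,
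$$

*and put $\mu_{j,k}^t=\mathbb E[v_{j,k}^t\mid x^t,y_{j,k}^t]$. Suppose that, for all $t\in[T]$ and all $j,k$,*

$$
\|v_{j,k}^t\|_{\mathbb E}\le G,\qquad \|\nabla F(x^t)\|_{\mathbb E}\le G,\qquad \|\mu_{j,k}^t-\nabla f_{j,k}(y_{j,k}^t)\|_{\mathbb E}\le\beta_{j,k}^t. \tag{8}
$$

*Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x^t)\|^2\le\frac{L(F(x^1)-F^*)+G^2}{\sqrt T}+\frac GT\sum_{t=1}^T\bar\beta^t. \tag{9}
$$

*Proof.* Fix $t$, and put $u=\nabla F(x^t)$ and $\gamma=K\eta$. Then $x^{t+1}=x^t-\gamma\bar v^t$.

The triangle inequality gives $\|y_{j,k}^t-x^t\|_{\mathbb E}\le k\eta G$. By smoothness and (8), it follows that $\|\mu_{j,k}^t-\nabla f_{j,k}(x^t)\|_{\mathbb E}\le\beta_{j,k}^t+Lk\eta G$. The vectors $\nabla f_{j,k}(x^t)$ average to $u$, and the average of $k$ is less than $K/2$. Hence

$$
\|\bar\mu^t-u\|_{\mathbb E}\le\bar\beta^t+\tfrac12L\gamma G. \tag{10}
$$

Since $u$ is a function of $x^t$, we have $\mathbb E\langle u,v_{j,k}^t\rangle=\mathbb E\langle u,\mu_{j,k}^t\rangle$ for each $(j,k)$. The Cauchy–Schwarz inequality and $\|u\|_{\mathbb E}\le G$ now give

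$$
\mathbb E\langle u,\bar v^t\rangle=\mathbb E\|u\|^2+\mathbb E\langle u,\bar\mu^t-u\rangle\ge\mathbb E\|u\|^2-G\bar\beta^t-\tfrac12L\gamma G^2. \tag{11}
$$

Smoothness of $F$ gives $F(x^{t+1})\le F(x^t)-\gamma\langle u,\bar v^t\rangle+\frac12L\gamma^2\|\bar v^t\|^2$. Take expectations, and use (11) and $\|\bar v^t\|_{\mathbb E}\le G$:

$$
\gamma\,\mathbb E\|\nabla F(x^t)\|^2\le\mathbb EF(x^t)-\mathbb EF(x^{t+1})+L\gamma^2G^2+\gamma G\bar\beta^t. \tag{12}
$$

Sum over $t$, use $F\ge F^*$, and divide by $\gamma T$. Since $\gamma=1/(L\sqrt T)$, the result is (9). ∎

## Appendix B: Proof of Proposition 1

Recursion (1) is that of Lemma 1 with $M=n$, $K=h$ and $f_{i,m}=F_{c,i}$. These functions are $L$-smooth by Assumption 1 and average to $F_c$. We check (8) with $G=G_1$.

The first condition follows from (3) and Assumption 2. The second holds because $\nabla F_c(w^t)$ is an average of the vectors $\nabla l_c(w^t;z)$, which Assumption 2 bounds at $m=0$. By (3), the third holds with $\beta_{i,m}^t=0$. Thus (9) gives (4). ∎

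## Appendix C: Proof of Proposition 2

Recursion (2) is that of Lemma 1 with $M=1$, $K=n$ and $f_{1,i-1}=F_{s,i}$. These functions are $L$-smooth by Assumption 1 and average to $F_s$. We check (8) with $G=G_2$.

The first condition follows from (3) and Assumption 2. The second holds because $\nabla F_s(x_s^t)$ is an average of the vectors $\nabla l_s(x_s^t;g_{x_c^*}(z))$, which Assumption 2 bounds at $i=1$. For the third, put $y=x_{s,i-1}^t$. By (3), the triangle inequality and Assumption 2,

$$
\big\|\mu_{1,i-1}^t-\nabla F_{s,i}(y)\big\|_{\mathbb E}
=\Big\|\sum_\zeta\big(P_{c,i}^t(\zeta)-P_{c,i}^*(\zeta)\big)\nabla l_s(y;\zeta)\Big\|_{\mathbb E}
\le G_2\,d_{c,i}^t .
$$

We may therefore take $\bar\beta^t=\frac{G_2}{n}\sum_{i=1}^n d_{c,i}^t$, and (9) gives (5). ∎
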